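# Learning the Shared Dynamics Takes $d$ Trajectories per Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamical systems are often observed in many environments, with few trajectories in each. The *LEADS* framework of Yin et al. splits each vector field into a shared component and a small environment-specific one, and it is natural to expect that enough environments will pin down the former. We show that this depends on a sharp threshold. For general fields on $\mathbb R^d$ and a Hilbertian penalty, the shared component is identifiable if and only if each environment supplies $l\ge d$ trajectories. Below the threshold, when the environments lie within $\varepsilon$ of a common field, an ambiguity of exact order $\varepsilon^{l+1}$ survives infinitely many noiseless environments. We then construct an estimator and prove it minimax optimal for Lipschitz fields launched from a transversal section, in every dimension $d\ge4$. With $m$ environments and $l\ge d$, the optimal squared error is of order $m^{-1}+(l\,m^{1/d})^{-2/(d-1)}$. Pooling $m$ environments thus multiplies the effective number of trajectories by only $m^{1/d}$. Moments of order $k$ of the dynamics require exactly $kd$ trajectories per environment, and for the sup–Lipschitz penalty no finite number suffices.

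## 1 Introduction

Patients, ecosystems and laboratory flows come as families of related dynamical systems. Yin et al. [1] model such a family by drawing an evolution term $f_e$ from a distribution $Q$ for each of $m$ environments, and observing $l$ trajectories of each. Their method, *LEADS*, writes $f_e=f+g_e$ and makes the $g_e$ as small as possible for a penalty $\Omega$. The shared component $f$ is then frozen and reused in novel environments. In their sample complexity bound the capacity of the shared class is divided by $m$, which suggests that many environments can make up for few trajectories.

That bound concerns prediction in the training environments, each under its own distribution of states. It does not say whether the shared component itself is recovered. The obstacle is that *each environment chooses where it is observed*. Trajectories accumulate where their own field compresses or slows them, so the environments seen near a given state are a biased sample from $Q$. We therefore study two questions.

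- ***RQ1*** With unlimited environments, how many trajectories per environment determine the shared component?
- ***RQ2*** With finitely many environments, what is the best possible trade-off between $m$ and $l$?

The answer to *RQ1* is the state dimension $d$ (Sec. 3). Sufficiency needs only that the region of interest be reachable in every environment. Necessity holds arbitrarily close to any smooth reference system satisfying a mild non-periodicity condition, and we find the exact order of the error below the threshold. For *RQ2*, we assemble an estimator from simplices of $d$ neighboring trajectories, with different simplices supplied by different environments, and we prove a matching lower bound (Sec. 4). To our knowledge, neither the threshold nor the rate was known. All proofs are in the supplemental material.

## 2 Approach

### 2.1 Problem setting

Fix $d\ge2$, a horizon $T>0$, a law $P_0$ of initial states on $\mathbb R^d$, and a nonempty bounded open region of interest $U\subset\mathbb R^d$. Throughout, $n=d-1$. Let $\mathcal F$ be the space of $C^1$ vector fields with
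$$\|f\|_{C^1}:=\|f\|_\infty+\|f\|_{\rm Lip}<\infty .$$
We write $\Phi^f_t$, or $\Phi_t$, for the flow of $f$, and $\gamma_z=(\Phi_t(z))_{0\le t\le T}$ for the trajectory from $z$.

An *environment distribution* $Q$ is the law of a random field in a bounded subset of $\mathcal F$. Each environment independently draws $f_e\sim Q$ and initial states $z_1,\dots,z_l\sim P_0$, all independent. We observe $(\gamma_{z_1},\dots,\gamma_{z_l})$ exactly, and denote its law by $\mathcal T_l(Q)$. This law is what infinitely many environments reveal.

Let $D$ be the interior of $\operatorname{supp}P_0$. A field *covers* a set if each point of the set equals $\Phi_t(z)$ for some $z\in D$ and $t\in[0,T]$. A field that covers $U$ is determined there by infinitely many of its own trajectories.

The letters $c,C$ denote positive constants that may depend on the fixed data of the problem, but not on $m,l,\varepsilon$ or the mesh size $h$. We write $a\asymp b$ for $cb\le a\le Cb$.

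### 2.2 The shared component

When the fields are known on $U$, the *LEADS* problem is to minimize $\sum_e\Omega(f_e-f)$ over $f$. At the population level, the quality of a shared component is its excess penalty
$$\mathcal E_Q(f)=\mathbb E_Q\,\Omega(f_e-f)-\inf_{f'}\mathbb E_Q\,\Omega(f_e-f').\tag{1}$$
It measures how much larger than necessary the residual is in a novel environment.

For a squared Hilbert norm, the minimizer is the mean field $\bar f_Q=\mathbb E_Qf_e$, as in the linear case of [1, Sec. 3.2]. Except in Proposition 4, we take $\Omega(g)=\|g\|^2$, where $\|\cdot\|$ is the norm of $L^2(U)$. Then
$$\mathcal E_Q(f)=\|f-\bar f_Q\|^2 .$$
On $\operatorname{supp}P_0$, initial velocities give unbiased observations of $\bar f_Q$. The question concerns the other states, which are reached only by following the dynamics.

## 3 Identifying the shared component

### 3.1 General case: $d$ trajectories suffice

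The first half of the answer to *RQ1* allows equilibria, periodic orbits and repeated visits (proof in Sup. A).

**Proposition 1 (Sufficiency).** *Let $Q,Q'$ be concentrated on fields that cover $U$. If $\mathcal T_d(Q)=\mathcal T_d(Q')$, then $\bar f_Q=\bar f_{Q'}$ on $U$.*

The sampling bias can be removed once the Jacobian $\det D\Phi_t(z)$ is known. This requires the derivative of the flow in $d$ directions. A trajectory provides one of them by itself, because $D\Phi_t(z)f(z)=f(\Phi_t(z))$, and $d-1$ neighbors provide the others. For divergence-free fields the Jacobian is $1$, and the same proof needs only one trajectory.

### 3.2 Below the threshold: the exact order of the ambiguity

We now show that no other use of the data lowers the threshold. Fix a reference field $f_0$ satisfying the following assumption.

**(H)** *The field $f_0$ is smooth and bounded, has bounded derivatives, and covers $\overline U$. Some $x^*\in U\setminus\operatorname{supp}P_0$ satisfies $\Phi^{f_0}_t(x^*)\ne x^*$ for all $0<t\le T$.*

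Let $\mathcal Q_\varepsilon$ be the set of distributions concentrated on $\{\|f-f_0\|_{C^1}\le\varepsilon\}$. For small $\varepsilon$ all these fields cover $U$. The ambiguity left by infinitely many environments is
$$\Delta_l(\varepsilon)=\sup\big\{\|\bar f_Q-\bar f_{Q'}\|:\ Q,Q'\in\mathcal Q_\varepsilon,\ \mathcal T_l(Q)=\mathcal T_l(Q')\big\}.$$

**Proposition 2 (Sharp threshold).** *Under (H), for all sufficiently small $\varepsilon>0$,*
$$\Delta_l(\varepsilon)\asymp\varepsilon^{l+1}\quad\text{if }1\le l<d,\qquad\qquad\Delta_l(\varepsilon)=0\quad\text{if }l\ge d .$$

The proof is in Sup. B. For the lower bound, we perturb $f_0$ near $x^*$ using a random orthogonal matrix $R\in O(l+1)$. Each trajectory reveals the image of one vector under $R$, and $l$ such images cannot distinguish a uniform rotation from a uniform orientation-reversing matrix. The mean field, however, contains an oriented volume, whose sign is $\det R$.

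This has a consequence for training criteria. The implementation in [1] includes a penalty on $|g_e|^2$ averaged over visited states. Any criterion that is an average over single trajectories has a population version depending only on $\mathcal T_1(Q)$. A shared component defined by such a criterion alone therefore has worst-case error at least $\Delta_1(\varepsilon)/2\asymp\varepsilon^2$, however large $l$ is.

### 3.3 Other targets: higher moments and the sup–Lipschitz penalty

The variability across environments is described by the moments $\mathbb E_Q[f_e(x_1)\otimes\dots\otimes f_e(x_k)]$ on $U^k$. Each order costs $d$ more trajectories (proof in Sup. A and B.4).

**Proposition 3 (Higher moments).** *Among distributions concentrated on fields that cover $U$, the law $\mathcal T_{kd}(Q)$ determines the moments of order $k$. Under (H), if $l<kd$, then for every $\varepsilon>0$ two distributions in $\mathcal Q_\varepsilon$ have the same $\mathcal T_l$ and different moments of order $k$.*

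For neural networks, [1] proposes $\Omega(g)=\|g\|_\infty^2+\alpha\|g\|_{\rm Lip}^2$. With both norms taken on $U$, this penalty has no finite threshold (proof in Sup. C).

**Proposition 4 (Sup–Lipschitz penalty).** *Take this penalty in (1), with $\alpha\ge0$, and let $f_0=(1,0,\dots,0)$. For every $P_0$, $l\ge1$ and $\varepsilon>0$, there are $Q_\pm\in\mathcal Q_\varepsilon$ such that*
$$\mathcal T_l(Q_+)=\mathcal T_l(Q_-)\qquad\text{and}\qquad\inf_f\big(\mathcal E_{Q_+}(f)+\mathcal E_{Q_-}(f)\big)>0 .$$

## 4 Estimating the shared component

### 4.1 An estimator built from simplices of trajectories

**Definitions.** For *RQ2* we replace covering by a quantitative condition. Fix a closed cube $S\subset\mathbb R^n$, an open set $U^+\supset\overline U$ and $L\ge2$. Put $M=[0,T]\times S$ and $X_f(t,z)=\Phi^f_t(0,z)$. Let $\mathcal B$ be the class of $f\in\mathcal F$ such that:

1. $\|f\|_{C^1}\le L$, and the first component of $f$ is positive on the section $\{0\}\times S$;
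2. $|X_f(\zeta)-X_f(\zeta')|\ge|\zeta-\zeta'|/L$ for all $\zeta,\zeta'\in M$;
3. $U^+\subset X_f(\operatorname{int}M)$.

Thus the trajectories from the section sweep the region of interest once. We assume that $P_0$ is known and that, for some $q>0$,
$$P_0\{x:|x-(0,z)|_\infty<r\}\ge c\,r^q\qquad(z\in S,\ 0<r\le1).\tag{2}$$
The uniform law on the section has $q=d-1$. The uniform law on $[-1,0]\times S$ has $q=d$.

**Construction.** Divide $S$ into cubes of side $h$ and take the standard (Kuhn) triangulation. Order the vertices of each simplex $\sigma$ as $v_1(\sigma),\dots,v_d(\sigma)$, with barycentric coordinates $b_1,\dots,b_d$. Attach to each vertex the set $B_v=\{x:|x-(0,v)|_\infty<h/2\}$. These sets are disjoint.

Fix $\chi\in C_c^\infty(U^+)$ with $\chi=1$ on $U$, and a smooth probability density $K$ supported in the unit ball. Let $K_h=h^{-d}K(\cdot/h)$, and let $\Gamma_h$ be the convolution of $K_h$ with $x/(|\mathbb S^{d-1}|\,|x|^d)$. Then $\Gamma_h$ is smooth, and
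$$\operatorname{div}\Gamma_h=K_h,\qquad|\Gamma_h(x)|\le C(h+|x|)^{1-d}.\tag{3}$$

Given trajectories $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_d)$ from one environment, interpolate their positions and velocities on $[0,T]\times\sigma$:
$$\tilde X(t,z)=\sum_jb_j(z)\gamma_j(t),\qquad\tilde F(t,z)=\sum_jb_j(z)\chi(\gamma_j(t))\dot\gamma_j(t).$$
With $\operatorname{adj}$ the adjugate matrix, define
$$G_\sigma[\boldsymbol\gamma](x)=-\int_{[0,T]\times\sigma}D\tilde F\,\operatorname{adj}(D\tilde X)\,\Gamma_h(\tilde X-x)\,dt\,dz,$$
$$H[\boldsymbol\gamma]=\sum_\sigma\pi_\sigma[\boldsymbol\gamma]\,G_\sigma[\boldsymbol\gamma],\qquad\pi_\sigma[\boldsymbol\gamma]=\prod_{j=1}^d\frac{\mathbf 1\{\gamma_j(0)\in B_{v_j(\sigma)}\}}{P_0(B_{v_j(\sigma)})}.$$
In environment $e$, form $d$ disjoint groups of $\lfloor l/d\rfloor$ trajectories. Let $\hat f_e$ be the average of $H$ over all tuples whose $j$-th member comes from group $j$. The estimator is $\hat f=\frac1m\sum_e\hat f_e$.

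**Proposition 5 (Upper bound).** *Let $l\ge d\ge4$ and assume (2). For a suitable $h$, every $Q$ concentrated on $\mathcal B$ satisfies*
$$\mathbb E\|\hat f-\bar f_Q\|^2\le C\Big(\frac1m+(ml^d)^{-2/(qd)}\Big).$$
*For $l\ge d=3$ the same holds with $ml^d$ replaced by $ml^d/\log(ml^d)$.*

The proof is in Sup. D.2. Each simplex measures a derivative of the field, and the kernel $\Gamma_h$ integrates these measurements back. This averages the sampling noise over many simplices, so that a bounded expected number of observations per simplex is enough when $d\ge4$.

### 4.2 The minimax rate

Take $S=[-1,2]^n$, $T=5$ and $U=(2,3)\times(0,1)^n$. Let $U^+$ be the open $\frac12$-neighborhood of $U$, and let $P_0$ be uniform on $\{0\}\times S$. Define
$$\mathfrak M(m,l)=\inf_{\hat f}\ \sup_{Q\text{ on }\mathcal B}\ \mathbb E\|\hat f-\bar f_Q\|^2,$$
where the infimum is over all estimators. One formula describes both sides of the threshold (proof in Sup. D.3).

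**Proposition 6 (Minimax rate).** *For $d\ge4$ and all $m,l\ge1$,*
$$\mathfrak M(m,l)\asymp\frac1m+N^{-\frac2{d(d-1)}},\qquad N=1+m\binom ld,\tag{4}$$
*with constants depending only on $d$ and $L$. The lower bound holds for every $d\ge2$. For $d=3$, the upper bound holds with the second term multiplied by $(1+\log N)^{1/3}$.*

For $l<d$ the binomial coefficient vanishes and the risk does not tend to zero. For $l\ge d$ the second term is of order $(l\,m^{1/d})^{-2/(d-1)}$. This is the interpolation error for a *single* Lipschitz system observed along $l\,m^{1/d}$ trajectories, although $lm$ trajectories were collected. In this term, doubling $l$ is worth as much as multiplying $m$ by $2^d$. At a fixed total budget $lm$, the term grows like $m^{2/d}$, so spreading the budget over more environments improves the rate only while the term $1/m$ dominates.

## 5 Related work

The bounds of [1] adapt the multi-task theory of Baxter [2]. They control prediction error under each environment's own state distribution, and our results do not contradict them. Later methods use low-dimensional contexts [3] or Gaussian process priors on the shared and specific fields [4]. The population field of [4] is our $\bar f_Q$, inferred there under a Gaussian model for $Q$.

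For a single system, identifiability and nonparametric estimation are studied in [5, 6, 7]. The closest rate is that of Yi, Balakrishnan and Mena [7]. For $l$ noiseless trajectories of one time-dependent gradient field with spatial smoothness $\beta$ in dimension $n$, they obtain $l^{-2\beta/n}$, together with a time-discretization term. Our rate has this exponent at $m=1$ and $\beta=1$. For the mean of random functions sampled at locations independent of the function, the rate of Cai and Yuan [8] is $1/m$ plus a negative power of $ml$, and one observation per function gives consistency. Both features fail in (4).

The bias we remove is the classical difference between Lagrangian and Eulerian averages in compressible flows [9]. Estimating divergence from clusters of drifters is standard in oceanography [10, 11], and Proposition 1 builds on that idea. Our contribution is that the cluster size cannot be reduced by any method, together with the sharp errors on both sides of the threshold. Related non-identification results concern random coefficient panels with feedback [12], stochastic flows on finite spaces with the same few-point motions [13], and sparsely sampled Wasserstein barycenters [14].

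Our proofs use standard tools: local modification of a flow by a plug, in the spirit of Wilson [15], the Piola identity and degree theory [16, 17], the variance calculation for U-statistics [18], and Assouad's method [19].

## 6 Discussions

**Limitations.** The positive results use exact continuous trajectories. The lower bounds remain valid under observation noise or subsampling. All bounds are worst-case over unstructured fields, and parametric or convolutional structure can lower the threshold. The rate (4) is sharp for $d\ge4$ and initial states on a section. A logarithmic gap remains for $d=3$, and we do not determine the rate for $d=2$. For $P_0$ uniform on $[-1,0]\times S$ and $l\ge d\ge4$, our upper bound has exponent $2/d^2$, while the lower bound keeps the exponent $2/(d(d-1))$.

**Conclusion.** More environments cannot replace trajectories within an environment. The shared dynamics become identifiable at $d$ trajectories per environment, and beyond this point their accuracy is governed by the number $m\binom ld$ of $d$-tuples of trajectories with a common environment. Recovering them in general requires a criterion that couples such trajectories.

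---

# Supplemental Material

## A Proof of Proposition 1 and of sufficiency in Proposition 3

We first record which derivatives of the flow the data determine. For $z\in D$ and $J\subset\{1,\dots,d\}$, put
$$Y_J(z)=\big(\gamma_z,\ (\partial_j\Phi_t(z))_{j\in J,\ 0\le t\le T}\big).$$

**Lemma S1.** *Suppose $\mathcal T_l(Q)=\mathcal T_l(Q')$. If $z_1,\dots,z_k\in D$ and $\sum_{r=1}^k(1+|J_r|)\le l$, then $(Y_{J_r}(z_r))_{r\le k}$ has the same law under $Q$ and $Q'$.*

*Proof.* Let $\varphi$ be a bounded continuous function of $l$ paths. The map
$$(x_1,\dots,x_l)\mapsto\mathbb E_Q\,\varphi(\gamma_{x_1},\dots,\gamma_{x_l})$$
is continuous by dominated convergence. It is also a version of the conditional expectation of $\varphi$ given the initial states under $\mathcal T_l(Q)$. The maps for $Q$ and $Q'$ therefore agree $P_0^{\otimes l}$-almost everywhere, hence everywhere on $(\operatorname{supp}P_0)^l$. So the trajectories from any $l$ or fewer prescribed points of $D$ have the same joint law.

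Apply this to the points $z_r$ and their translates by $u$ along the coordinate directions in $J_r$. As $u\to0$, the difference quotients converge uniformly in $t$ to $\partial_j\Phi_t(z_r)$, for every $f\in\mathcal F$. Equality of laws passes to the limit. ∎

Next we turn integrals over states into integrals over trajectories. For $a>0$ define
$$W_a(t,z)=a\exp\Big(-a\int_0^t\mathbf 1_D(\Phi_s(z))\,ds\Big).$$
This weight is a function of $\gamma_z$. It accounts for the fact that a state can be reached from many initial points.

**Lemma S2.** *Let $f$ cover $U$, and let $\phi$ be bounded, measurable and zero outside $U$. Then*
$$\int_0^T\!\!\int_DW_a(t,z)\,\phi(\Phi_t(z))\det D\Phi_t(z)\,dz\,dt=\int_U\phi\,\rho_a,$$
*where $0\le\rho_a\le1$ does not depend on $\phi$, and $\rho_a\to1$ pointwise on $U$ as $a\to\infty$.*

*Proof.* Substitute $x=\Phi_t(z)$ for each $t$. We obtain the formula with
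$$\rho_a(x)=\int_0^Ta\mathbf 1_D(\Phi_{-t}x)\,e^{-a\int_0^t\mathbf 1_D(\Phi_{-s}x)ds}\,dt=1-e^{-a\int_0^T\mathbf 1_D(\Phi_{-s}x)ds}.$$
The last integral is positive for $x\in U$, because $D$ is open and $f$ covers $U$. ∎

*Proof of the propositions.* Assume $\mathcal T_{kd}(Q)=\mathcal T_{kd}(Q')$. Proposition 1 is the case $k=1$. For $\psi\in C_c(U;\mathbb R^d)$ let
$$I^\psi_a(t,z)=W_a(t,z)\ \psi(\gamma_z(t))\cdot\dot\gamma_z(t)\ \det D\Phi_t(z).$$
If $f(z)=0$, this vanishes. Otherwise let $i$ be the first index with $\dot\gamma_z^i(0)\ne0$. The identity $D\Phi_t(z)f(z)=f(\Phi_t(z))$ gives
$$\partial_i\Phi_t(z)=\frac1{\dot\gamma^i_z(0)}\Big(\dot\gamma_z(t)-\sum_{j\ne i}\dot\gamma_z^j(0)\,\partial_j\Phi_t(z)\Big).$$
Split according to the value of $i$. Then $I_a^\psi(t,z)$ is a sum of $d$ bounded terms, the $i$-th being a fixed Borel function of $Y_{\{1,\dots,d\}\setminus\{i\}}(z)$. By Lemma S1, the product $\prod_{r\le k}I_a^{\psi_r}(t_r,z_r)$ has the same expectation under $Q$ and $Q'$.

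Integrate over all $(t_r,z_r)\in[0,T]\times D$. Fubini's theorem applies, since the integrand is uniformly bounded and vanishes outside a fixed bounded set. Lemma S2 and dominated convergence as $a\to\infty$ give
$$\mathbb E_Q\prod_{r\le k}\int_U\psi_r\cdot f=\mathbb E_{Q'}\prod_{r\le k}\int_U\psi_r\cdot f .$$
The moment functions are continuous and the $\psi_r$ are arbitrary, so the moments agree on $U^k$. ∎

## B Below the threshold

### B.1 Upper bound in Proposition 2

Let $\|f-f_0\|_{C^1}\le\varepsilon\le1$. Since $Df_0$ is Lipschitz, Grönwall's inequality gives
$$|\Phi^f_t-\Phi_t^{f_0}|+|D\Phi^f_t-D\Phi^{f_0}_t|\le C\varepsilon\qquad(|t|\le T).$$
Liouville's formula gives $\det D\Phi^f_t\ge c$. The function $x\mapsto\max_{0\le t\le T}\operatorname{dist}(\Phi^{f_0}_{-t}x,D^c)$ is continuous and positive on the compact set $\overline U$. Hence $f$ covers $U$ for small $\varepsilon$, and Proposition 1 settles the case $l\ge d$.

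Let $l<d$ and $\mathcal T_l(Q)=\mathcal T_l(Q')$. By multilinearity, $\det D\Phi_t^f(z)=\sum_J\mathsf d_J$. Here $\mathsf d_J$ is the determinant whose columns in $J$ come from $D\Phi^f_t-D\Phi^{f_0}_t$ and whose other columns come from $D\Phi_t^{f_0}$. Each $\mathsf d_J$ is a function of $Y_J(z)$, and
$$\sum_{|J|\ge l}|\mathsf d_J|\le C\varepsilon^l\det D\Phi^f_t(z).$$

Apply Lemma S2 to $\phi=\psi\cdot(f-f_0)$, noting that $\phi(\Phi_t(z))$ is a function of $\gamma_z$. By Lemma S1, the terms with $|J|\le l-1$ have the same expectation under $Q$ and $Q'$. By Lemma S2 applied to $|\phi|$, the other terms contribute at most $C\varepsilon^l\int|\phi|\le C\varepsilon^{l+1}\|\psi\|_{L^1}$, uniformly in $a$. Letting $a\to\infty$ yields
$$\Big|\int_U\psi\cdot(\bar f_Q-\bar f_{Q'})\Big|\le C\varepsilon^{l+1}\|\psi\|_{L^1}.$$
This proves the upper bound, even in the supremum norm on $U$. ∎

### B.2 A perturbation whose orientation is hidden

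From now on, write points as $(s,y)\in\mathbb R\times\mathbb R^n$, number the coordinates from $0$ to $n$, and let $\partial_s=(1,0)$. Fix smooth functions $\tau,\eta:\mathbb R\to[0,1]$ such that:

- $\tau$ has compact support in $(0,5)$ and equals $1$ on $[1,4]$;
- $\eta$ has compact support in $(1,4)$ and equals $1$ on $[2,3]$.

Let $w=(w_0,w_\perp)\in C_c^\infty((0,1)^n;\mathbb R\times\mathbb R^n)$ satisfy $\|w\|_{C^1}\le\frac12$. Each map $z\mapsto z+\tau(s)w_\perp(z)$ is a diffeomorphism of $\mathbb R^n$ with $2$-Lipschitz inverse. We may therefore define a smooth field by
$$f_w\big(s,\ z+\tau(s)w_\perp(z)\big)=\big(1+\eta(s)w_0(z),\ \tau'(s)w_\perp(z)\big).$$
The difference $f_w-\partial_s$ has compact support in $(0,5)\times(0,1)^n$, and $\|f_w-\partial_s\|_{C^1}\le C\|w\|_{C^1}$. Since $\tau'\eta=0$, the solutions are given by
$$\dot s=1+\eta(s)w_0(z),\qquad y=z+\tau(s)w_\perp(z),\tag{S1}$$
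where the *label* $z$ is constant. In particular, **a trajectory starting at $(s_0,z)$ with $s_0\le0$ depends on $w$ only through the vector $w(z)$.**

For a cube $A\subset[0,1]^n$, define
$$\theta_A(f)=\int_{(2,3)\times A}(f^0-1)\,ds\,dy .$$
If $w$ vanishes near $\partial A$, the isotopy $z+uw_\perp(z)$, $0\le u\le1$, fixes $\partial A$ and hence preserves $A$. A change of variables gives
$$\theta_A(f_w)=\int_Aw_0\det(I+Dw_\perp)\,dz.\tag{S2}$$

Fix $1\le p\le n$. Choose $Z=(Z_0,\dots,Z_p)\in C_c^\infty((0,1)^n;\mathbb R^{p+1})$ with $\int Z_0=1$ and $Z_i(z)=z_i$ near $\operatorname{supp}Z_0$ for $1\le i\le p$. For $A=z_A+[0,h]^n$, $\delta>0$ and $R\in O(p+1)$, set
$$w^{A,R}(z)=\delta h\,\big(RZ((z-z_A)/h),\,0\big)\in\mathbb R^{p+1}\times\mathbb R^{n-p}.$$
Then $\|w^{A,R}\|_{C^1}\le C\delta$, uniformly in $A$ and $R$. Let $\mu_\pm$ be the uniform law on $\{R\in O(p+1):\det R=\pm1\}$.

**Lemma S3.** *For small $\delta$:*

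*(a) the values of $w^{A,R}$ at any $p$ fixed points have the same joint law under $\mu_+$ and $\mu_-$;*

*(b) $\mathbb E_{R\sim\mu_\pm}\,\theta_A(f_{w^{A,R}})=\pm\,\delta^{p+1}h^d$.*

*Proof.* (a) Any $p$ vectors in $\mathbb R^{p+1}$ are fixed by some hyperplane reflection $R_0$. The map $R\mapsto RR_0$ leaves their images unchanged and sends $\mu_+$ to $\mu_-$.

(b) Write $w=w^{A,R}$ and expand (S2) in principal minors:
$$\theta_A(f_w)=\sum_{J\subset\{1,\dots,p\}}\int w_0\det(\partial_jw_i)_{i,j\in J}.$$
Suppose $J$ omits some $i\in\{1,\dots,p\}$. Changing the signs of rows $0$ and $i$ of $R$ preserves $\mu_\pm$ and reverses the sign of the term indexed by $J$. That term therefore has mean zero.

The remaining term is $\Lambda(w_0,\dots,w_p)$, where
$$\Lambda(u_0,\dots,u_p)=\int u_0\,du_1\wedge\dots\wedge du_p\wedge dz_{p+1}\wedge\dots\wedge dz_n .$$
This multilinear form is alternating in $u_1,\dots,u_p$. On compactly supported functions it also changes sign when $u_0$ and $u_1$ are exchanged, by Stokes' theorem and $u_0du_1+u_1du_0=d(u_0u_1)$. It is thus alternating in all its arguments, and
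$$\Lambda(RZ)=\det R\cdot\Lambda(Z)=\det R .$$
Rescaling contributes the factor $\delta h\cdot\delta^p\cdot h^n=\delta^{p+1}h^d$. ∎

### B.3 Lower bound in Proposition 2

By (H), $f_0(x^*)\ne0$. The flow box theorem gives a smooth chart $(-r_0,r_0)^d$ centered at $x^*$, contained in $U\setminus\operatorname{supp}P_0$, in which $f_0=\partial_s$. For $r<r_0/2$, an orbit leaving the box $B=[-r,r]^d$ stays outside it for time at least $r_0/2$.

For small $r$, no orbit of $f_0$ leaving $B$ returns within time $T$. Otherwise, letting $r\to0$ would give $\Phi_t^{f_0}(x^*)=x^*$ for some $t\in[r_0/2,T]$, contradicting (H). Fix such an $r$, and rescale the chart so that $B=[0,5]\times[0,1]^n$ and $f_0=\lambda\partial_s$ for a constant $\lambda>0$.

Replace $f_0$ inside $B$ by the field that reads $\lambda f_w$ in this chart. The new field is smooth and within $C\|w\|_{C^1}$ of $f_0$. A trajectory from $\operatorname{supp}P_0$ follows $f_0$ until it enters $B$, if it ever does. It enters through the face $s=0$, at a time and with a label $z$ that do not depend on $w$. It then follows (S1) with time rescaled by $\lambda$, and after leaving it does not return before time $T$. Given its initial state, the whole trajectory thus depends on $w$ only through $w(z)$.

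Take $p=l$, $A=[0,1]^n$ and $\delta=c\varepsilon$. Let $Q_\pm\in\mathcal Q_\varepsilon$ be the law of the modified field when $w=w^{A,R}$ and $R\sim\mu_\pm$. Conditioning on the initial states, Lemma S3(a) gives $\mathcal T_l(Q_+)=\mathcal T_l(Q_-)$. The map $f\mapsto\theta_A(f/\lambda)$, computed in the chart, is a fixed continuous affine functional on $L^2(U)$. Lemma S3(b) therefore gives
$$\|\bar f_{Q_+}-\bar f_{Q_-}\|\ge c\,\varepsilon^{l+1}.\qquad∎$$

### B.4 Necessity in Proposition 3

Use the same box, with $p=n$ and $\delta$ small. Choose $k$ disjoint cubes $A_1,\dots,A_k\subset[0,1]^n$ of side $h$. Draw $\omega\in\{\pm1\}^k$ uniformly subject to $\prod_\nu\omega_\nu=\pm1$. Given $\omega$, draw independent $R_\nu\sim\mu_{\omega_\nu}$, and put $w=\sum_\nu w^{A_\nu,R_\nu}$. This defines $Q_\pm\in\mathcal Q_\varepsilon$.

Condition on $l<kd$ initial states. Some cube $A_\nu$ receives at most $n$ labels. Reversing $\omega_\nu$ exchanges the two laws of $\omega$, and by Lemma S3(a) it does not change the law of the trajectories. Hence $\mathcal T_l(Q_+)=\mathcal T_l(Q_-)$.

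The functionals $h^n+\theta_{A_\nu}(f/\lambda)$ are linear in $f$, so the expectation of their product is determined by the moments of order $k$. By Lemma S3(b), this expectation is
$$\mathbb E\prod_\nu\big(h^n+\omega_\nu\delta^dh^d\big)=h^{nk}\pm(\delta h)^{dk},$$
because every nonempty proper subproduct of the signs has mean zero. The moments therefore differ. ∎

## C Proof of Proposition 4

We reduce the problem to a minimization in $(\mathbb R^k,|\cdot|_\infty)$, with $k=l+1$.

**The finite-dimensional problem.** With probability $\frac12$ let $\xi=-\mathbf 1$. Otherwise let $\xi$ be uniform among the vectors of $\{0,1\}^k$ with even sum (case $+$) or odd sum (case $-$). Any $l$ coordinates have the same law in both cases. Put $V_\pm(u)=\mathbb E_\pm|\xi-u|_\infty^2$.

By convexity and permutation symmetry, each of $V_+$, $V_-$ and $V_++V_-$ attains its minimum on the line $u=t\mathbf 1$. On this line $V_\pm$ is strictly convex, and for $t\le\frac12$,
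$$V_\pm(t\mathbf 1)=\tfrac12(t+1)^2+\tfrac12\big(a_\pm t^2+(1-a_\pm)(1-t)^2\big),\qquad a_+=2^{1-k},\quad a_-=0 .$$
The minimizers $t=-a_\pm/2$ differ. Consequently
$$\min(V_++V_-)>\min V_++\min V_-.\tag{S3}$$

**Embedding into vector fields.** Choose $r>0$ and points $x_1,\dots,x_k$ such that the balls $B(x_j,4r)$ lie in $U$ and have disjoint projections on the $y$ coordinates. Put $x_j'=x_j+2r\partial_s$. Let $\beta_j$ be the mollification, at a common scale smaller than $r$, of
$$(1-|x-x_j|/r)_+-(1-|x-x'_j|/r)_+ .$$
Then $|\beta_j|\le1$ and $|\nabla\beta_j|\le1/r$. Define $\ell_j(g)=\frac12(g^0(x_j)-g^0(x_j'))$. We have $\ell_j(\beta_i\partial_s)=\varrho\,\mathbf 1\{i=j\}$, where $\varrho\to1$ as the mollification scale tends to zero. With $\kappa=1+\alpha/r^2$,
$$\Omega(g)\ge\kappa\max_j\ell_j(g)^2,\qquad\Omega\Big(\sum_ju_j\beta_j\partial_s\Big)\le\kappa|u|_\infty^2.\tag{S4}$$

Let $Q_\pm$ be the law of $(1+\delta\sum_j\xi_j\beta_j)\partial_s$, with $\delta$ small enough that $Q_\pm\in\mathcal Q_\varepsilon$. Each trajectory keeps its $y$ coordinate, so it depends on at most one $\xi_j$, whose index is fixed by the initial state. Thus $\mathcal T_l(Q_+)=\mathcal T_l(Q_-)$.

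For any $f$, put $u_j=\ell_j(f-\partial_s)/(\delta\varrho)$. The first inequality in (S4) gives $\mathbb E_\pm\Omega(f_e-f)\ge\kappa\delta^2\varrho^2V_\pm(u)$. The second gives $\inf_{f'}\mathbb E_\pm\Omega(f_e-f')\le\kappa\delta^2\min V_\pm$. Hence
$$\mathcal E_{Q_+}(f)+\mathcal E_{Q_-}(f)\ge\kappa\delta^2\big(\varrho^2\min(V_++V_-)-\min V_+-\min V_-\big).$$
By (S3), the right side is positive when $\varrho$ is close to $1$. ∎

## D Finite-sample bounds

### D.1 Preliminaries

We use two classical facts about a Lipschitz map $Y:M\to\mathbb R^d$.

**Theorem S1** ([16, Sec. 8.1.4]; [17, Ch. 5]).

*(a) If $V$ is a smooth vector field, and $u:M\to\mathbb R^d$ is Lipschitz and vanishes near $\partial M$, then*
$$-\int_MDu\,\operatorname{adj}(DY)\,V(Y)=\int_Mu\,(\operatorname{div}V)(Y)\det DY .$$

*(b) Let $\phi$ be continuous and supported in a closed ball disjoint from $Y(\partial M)$, on which $Y$ has Brouwer degree $1$. Then $\int_M\phi(Y)\det DY=\int\phi$.*

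Part (a) is the Piola identity integrated by parts. It extends from smooth to Lipschitz maps by mollification and dominated convergence.

Put $\Lambda_h=1$ if $d\ge4$, and $\Lambda_h=1+\log(1/h)$ if $d=3$. The next lemma describes the estimator's ingredients within one environment.

**Lemma S4.** *Let $d\ge3$. There is $h_0\in(0,1]$ such that the following holds for all $h\le h_0$, all $f\in\mathcal B$ and any choice of points $z_v\in B_v$. If $G_\sigma$ is computed from the trajectories starting at $z_{v_1(\sigma)},\dots,z_{v_d(\sigma)}$, then*
$$\sup_U\Big|\sum_\sigma G_\sigma-f\Big|\le Ch,\qquad\qquad\|G_\sigma\|^2\le Ch^{n+2}\Lambda_h .$$

*Proof.* The interpolants on the prisms $[0,T]\times\sigma$ agree on common faces, so they define Lipschitz maps $\tilde X,\tilde F$ on $M$. Write $X=X_f$ and $F=\chi f$. The flow and $F$ are uniformly Lipschitz. Moreover $|\nabla b_j|\le C/h$ and $\sum_j\nabla b_j=0$. It follows that
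$$|\tilde X-X|+|\tilde F-F\circ X|\le Ch,\qquad|D\tilde X|+|D\tilde F|\le C.\tag{S5}$$

*Approximation.* By conditions 2 and 3, $X(\partial M)$ does not meet $U^+$. For small $h$, the trajectory values interpolated near $\partial M$ therefore lie outside $\operatorname{supp}\chi$, so $\tilde F$ vanishes there. Theorem S1(a) and (3) give
$$\sum_\sigma G_\sigma(x)=\int_M\tilde F\,K_h(\tilde X-x)\det D\tilde X.\tag{S6}$$

Fix $x\in U$. The map $X$ is injective, and $\det DX(t,z)=f^0(0,z)\det D\Phi_t(0,z)>0$. Hence $X$ has degree $1$ on $U^+$. For small $h$, the straight homotopy from $X$ to $\tilde X$ keeps the image of $\partial M$ away from $\overline B(x,h)$. Theorem S1(b) then gives
$$\int_MK_h(\tilde X-x)\det D\tilde X=1.\tag{S7}$$

Where $K_h(\tilde X-x)\ne0$, (S5) implies $|X-x|\le Ch$ and $|\tilde F-f(x)|\le Ch$. By condition 2, this set has volume at most $Ch^d$. Subtract $f(x)$ times (S7) from (S6), and use $K_h\le Ch^{-d}$. This proves the first bound.

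*Size of one term.* Fix a vertex $v$ of $\sigma$. By (3) and (S5),
$$|G_\sigma(x)|\le Ch^n\int_0^T\big(h+|X(t,v)-x|\big)^{1-d}dt .$$
For $d\ge3$ and $a,a'\in\mathbb R^d$,
$$\int_{\mathbb R^d}(h+|x-a|)^{1-d}(h+|x-a'|)^{1-d}dx\le C(h+|a-a'|)^{2-d}.$$
Indeed, if $|a-a'|\le h$ this follows from Cauchy–Schwarz. Otherwise drop $h$ on the left and rescale by $|a-a'|$; the resulting integral converges because $2d-2>d$. Since $|X(t,v)-X(t',v)|\ge|t-t'|/L$, we conclude that
$$\|G_\sigma\|^2\le Ch^{2n}\int_0^T\!\!\int_0^T(h+|t-t'|)^{2-d}dt\,dt'\le Ch^{2n+3-d}\Lambda_h=Ch^{n+2}\Lambda_h.\qquad∎$$

### D.2 Proof of Proposition 5

Let $h\le h_0$ and condition on $f_e=f\in\mathcal B$.

**Bias.** Weighting by $\pi_\sigma$ amounts to drawing the $j$-th initial state from $P_0(\cdot\mid B_{v_j(\sigma)})$. By linearity, $\mathbb E[H\mid f]$ is therefore the expectation of $\sum_\sigma G_\sigma$ when independent points $z_v\sim P_0(\cdot\mid B_v)$ are drawn at *all* vertices. Lemma S4 gives
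$$\|\mathbb E[H\mid f]-f\|\le Ch.\tag{S8}$$

**Second moment.** Let $l'=\lfloor l/d\rfloor\ge l/(2d)$. Expand $\|\hat f_e\|^2$ as an average over pairs of tuples $\boldsymbol\gamma,\boldsymbol\gamma'$. The proportion of pairs sharing exactly the positions in $J\subset\{1,\dots,d\}$ is at most $(l')^{-|J|}$.

If $J=\emptyset$, the two tuples are conditionally independent. They contribute $\|\mathbb E[H\mid f]\|^2\le C$, by (S8).

If $J\ne\emptyset$, disjointness of the sets $B_v$ and (2) give
$$\mathbb E\big[\pi_\sigma[\boldsymbol\gamma]\,\pi_{\sigma'}[\boldsymbol\gamma']\big]=\prod_{j\in J}\frac{\mathbf 1\{v_j(\sigma)=v_j(\sigma')\}}{P_0(B_{v_j(\sigma)})}\le Ch^{-q|J|}.$$
Only the $O(h^{-n})$ pairs of simplices with a common vertex contribute. Whenever both weights are nonzero, Lemma S4 bounds $|\langle G_\sigma[\boldsymbol\gamma],G_{\sigma'}[\boldsymbol\gamma']\rangle|$ by $Ch^{n+2}\Lambda_h$. Summing, and using $h^2\Lambda_h\le C$,
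$$\mathbb E\big[\|\hat f_e\|^2\mid f\big]\le C+Ch^2\Lambda_h\sum_{j=1}^d(l'h^q)^{-j}\le C+Ch^2\Lambda_h(lh^q)^{-d}.$$

**Choice of $h$.** The $\hat f_e$ are independent and identically distributed. Together with (S8), this gives
$$\mathbb E\|\hat f-\bar f_Q\|^2\le C\Big(h^2+\frac1m+\frac{h^2\Lambda_h}{ml^dh^{qd}}\Big).$$
Choose a mesh $h\le h_0$ dividing the side of $S$. Take $h\asymp(ml^d)^{-1/(qd)}$ for $d\ge4$, and $h\asymp(\log(ml^d)/(ml^d))^{1/(qd)}$ for $d=3$. ∎

### D.3 Proof of Proposition 6

For $l\ge d$ we have $N\asymp ml^d$, so the upper bounds follow from Proposition 5 with $q=d-1$. For $l<d$ we have $N=1$, and the estimator $\hat f=0$ suffices.

For the lower bound we use the following elementary fact. If two data laws are within total variation $\frac12$, and a real parameter differs by $2b$ between them, then the two mean squared errors of any estimator sum to at least $b^2$. Indeed, the two squared errors sum pointwise to at least $2b^2$, and the minimum of the two laws has mass at least $\frac12$.

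**The term $1/m$.** For a small fixed $\delta$, both $\partial_s$ and $(1+\delta)\partial_s$ belong to $\mathcal B$. Mix them, giving the second probability $\frac12\pm\frac1{8\sqrt m}$. Even if the $m$ fields are revealed, the Kullback–Leibler divergence between the two laws is at most $4/15$. By Pinsker's inequality, their total variation distance is less than $\frac12$. The means differ by $\delta\,\partial_s/(4\sqrt m)$. Applying the fact above to $\theta_{[0,1]^n}$ gives $\mathfrak M(m,l)\ge c/m$.

**The second term.** Let $h=1/\lceil N^{1/(nd)}\rceil$, and divide $[0,1]^n$ into $h^{-n}$ cubes $A_\nu$. For each sign vector $\omega=(\omega_\nu)$, let $Q_\omega$ be the law of the field $f_w$ of Sup. B.2 with $p=n$ and
$$w=\sum_\nu w^{A_\nu,R_\nu},\qquad R_\nu\sim\mu_{\omega_\nu}\ \text{independent}.$$

For a small $\delta$ depending only on $d$, these fields belong to $\mathcal B$. The supports are disjoint, so $\|f_w-\partial_s\|_{C^1}\le C\delta$ uniformly in $h$, which gives condition 1. Grönwall's inequality gives $|DX_{f_w}-I|\le C\delta$ on the convex set $M$, which gives condition 2. By (S1), every point of $U^+$ has its label in $(-1,2)^n$ and is reached at a time in $(0,5)$, which gives condition 3.

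Suppose $\omega$ and $\omega'$ differ only at $\nu$, and condition on all initial states. By (S1) and Lemma S3(a), the two data laws coincide unless some environment has at least $d$ labels in $A_\nu$. The labels are uniform on $S$. The total variation distance is therefore at most
$$m\binom ld\Big(\frac h3\Big)^{nd}\le3^{-nd}<\frac12 .$$

By (S2) and Lemma S3(b), $\theta_{A_\nu}(\bar f_{Q_\omega})=\omega_\nu b$ with $b=\delta^dh^d$. For any estimator, Cauchy–Schwarz gives
$$\|\hat f-\bar f_{Q_\omega}\|^2\ge h^{-n}\sum_\nu\big(\theta_{A_\nu}(\hat f)-\omega_\nu b\big)^2 .$$
Average over $\omega$, pairing for each $\nu$ the sign vectors that differ only at $\nu$. Each of the $h^{-n}$ summands has average expectation at least $b^2/2$. Hence
$$\mathfrak M(m,l)\ge\tfrac12h^{-2n}b^2=\tfrac12\delta^{2d}h^2\ge c\,N^{-2/(d(d-1))}.$$
Together with the bound $c/m$, this proves the lower bound in (4).

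The argument uses only that the initial states lie in $\{s\le0\}$ and have labels uniform on $S$. It therefore also applies to $P_0$ uniform on $[-1,0]\times S$, as stated in Sec. 6. ∎
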